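# LINK-FREE REGRESSION AT THE RATE $\sqrt{d/n}$ FOR LOG-CONCAVE AND ELLIPTICAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Let $y=g(\mathbf x'\beta,\varepsilon)$, where $\mathbf x$ has dimension $d$ and the link $g$ is unknown. The slicing regression estimates the direction of $\beta$ at rate $\sqrt n$ when $\mathbf x$ is elliptically symmetric and the slice means are not all equal. We construct an estimate which asks nothing of the link except that $y$ depend on $\mathbf x$. For every log-concave design, every direction and every such link, its error is at most a universal constant times $\delta^{-1}\log^3(1/\delta)\sqrt{d/n}$ with high probability, where $\delta$ measures the dependence between $y$ and $\mathbf x$. This rate is minimax up to the logarithm of $1/\delta$. We also allow for arbitrarily corrupted observations and give a confidence region valid in finite samples.

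The same estimate attains the rate $\sqrt{d/n}$, with a higher power of $1/\delta$, for elliptical designs with finite variance and bounded one-dimensional marginal densities, provided that $d\ge5$ or the design is unimodal. We give neither a fast algorithm nor a limiting distribution.

*Key words and phrases.* General regression model, log-concave design, minimax rate, slicing regression, robustness.

**1. Introduction.** Suppose that a scalar outcome $y$ and a regressor $\mathbf x\in R^d$, $d\ge2$, follow the general regression model

$$y=g(\mathbf x'\beta,\varepsilon),\qquad \varepsilon\ \text{independent of}\ \mathbf x, \tag{1.1}$$

where the measurable link $g$ and the distribution of $\varepsilon$ are unknown. At most the line spanned by $\beta$ can be identified. We measure the error of an estimate $\hat\beta$ by $\sin(\hat\beta,\beta)$, with angles taken in the inner product $\mathbf b'\Sigma\mathbf v$, $\Sigma=\operatorname{Cov}(\mathbf x)$.

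Duan and Li [(1991), Theorems 4.1, 4.2 and 4.2′] proved that the slicing regression is $\sqrt n$-consistent and asymptotically normal for fixed $d$. Their link need not be smooth or monotone, but two other conditions are imposed. The design must be elliptically symmetric, or at least have $E(\mathbf x|\mathbf x'\beta)$ linear. In addition, the means of $\mathbf x$ over the slices of $y$ must not all coincide.

Neither condition can be dropped for that estimate. If $\mathbf x$ is uniform on $[-1,1]^2$ and $y=\operatorname{sign}(2x_1+x_2)$, then $E(y\mathbf x)=(11,4)'/24$, so the estimate converges to the wrong line. If $\mathbf x$ is standard normal and $y=(\mathbf x'\beta)^2+\varepsilon$, all slice means vanish.

We show that a different estimate is $\sqrt n$-consistent in both situations, with an error bound that holds for all $n$ and $d$. The strength of the regression is measured by

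$$\delta=\sup_{a,H}\big|P(y\le a,\ \mathbf x\in H)-P(y\le a)P(\mathbf x\in H)\big|, \tag{1.2}$$

where $a$ is real and $H$ is a half-space. We have $\delta\le1/4$. By the Cramér–Wold theorem, $\delta=0$ only if $y$ is independent of $\mathbf x$, and in that case the data carry no information about $\beta$.

The design distribution is unknown and satisfies one of two conditions.

(DC.L) The distribution of $\mathbf x$ is nondegenerate and log-concave.

(DC.E) The distribution of $\mathbf x$ is elliptically symmetric with finite nonsingular covariance matrix. Its projections of unit variance have densities bounded by $K$. Either $d\ge5$, or $\mathbf x$ has a density that is nonincreasing in the Mahalanobis distance from the center.

Condition (DC.L) covers the uniform distribution on any convex body and any product of log-concave distributions. It requires no symmetry and no continuity of the density at the boundary of its support. Throughout, $c$ and $C$ are positive constants which may change from line to line. They are *universal* under (DC.L), and depend only on $K$ under (DC.E).

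Our main result, Theorem 4.1, states that under (DC.L), for every $\beta$ and every link with $\delta>0$,

$$\sin(\hat\beta,\beta)\le \frac{C\log^3(1/\delta)}{\delta}\Big(\sqrt{\frac dn}+\eta\Big) \tag{1.3}$$

with probability at least $1-e^{-d}$, even if a fraction $\eta$ of the sample has been corrupted. Under (DC.E) the leading factor becomes $C\delta^{-4}\log(1/\delta)$. Theorem 4.3 shows that only the logarithm in (1.3) might be improved, even if the design is known to be normal.

Several lines of work relax the conditions of Duan and Li. Hall and Li (1993) and Steinberger and Leeb (2018) showed that $E(\mathbf x|\mathbf x'\beta)$ is nearly linear for most directions when $d$ is large. This does not give consistency for a given design and direction. Li and Dong (2009) replaced linearity by a parametric model for this conditional mean.

Wang and Xia (2008) and Ma and Zhu (2012, 2013) dispensed with linearity by smoothing. Their theory is for fixed $d$ and requires smoothness of the model. For example, the efficient estimate of Ma and Zhu (2013) assumes a three times differentiable conditional density for $y$, and a smooth design density bounded away from zero. Other authors restrict the shape of the link, by monotonicity [Balabdaoui, Groeneboom and Hendrickx (2019)] or by bounded variation [Saidi and Kuchibhotla (2026)].

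For growing $d$, Lin, Li, Huang and Liu (2021) obtained minimax rates for normal designs with a regular, nondegenerate inverse regression curve. The results closest to ours are those of Damian, Pillaud-Vivien, Lee and Bruna (2024) for normal designs and of Joshi, Koubbi, Misiakiewicz and Srebro (2025) for spherical designs. They treat very general links, and show that a sample of size essentially proportional to $d$ identifies the direction, with constants depending on the link. Both rely on rotational symmetry. We know of no earlier $\sqrt{d/n}$ bound that holds for every link and direction under an unknown design without such symmetry.

In two respects we obtain less than Duan and Li. We do not derive a limiting distribution, and we base inference on a finite-sample region instead. Our estimate is also expensive to compute; Remark 3.2 explains why this appears unavoidable.

Section 2 gives the population inequality on which the method rests. Section 3 defines the estimate. Section 4 treats its error, inference and optimality. The longer proofs are in the Appendices.

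**2. Covariance within slices.** Instead of slicing on $y$, we condition on a candidate index $\mathbf x'\mathbf b$ and ask whether any dependence between $y$ and $\mathbf x$ remains. Call $W\subset R^d$ a *window* for $\mathbf b\neq0$ if

$$W=\{\mathbf x:(\mathbf x'\mathbf b,\mathbf x'\mathbf v)\in D\},$$

where $\mathbf v\in R^d$ and $D$ is the intersection of a solid parallelogram and a solid ellipse. Windows are convex. Taking a large ellipse shows that $D$ may be any parallelogram. Put

$$\gamma(\mathbf b,a,W)=E\operatorname{Cov}\big(1\{y\le a\},\,1_W(\mathbf x)\,\big|\,\mathbf x'\mathbf b\big),\qquad \Delta(\mathbf b)=\sup_{a,W}|\gamma(\mathbf b,a,W)|. \tag{2.1}$$

Model (1.1) gives $\Delta(\beta)=0$. The following theorem shows that $\Delta$ grows linearly away from $\beta$, however irregular the link is.

THEOREM 2.1. *Assume* (1.1), $\delta>0$, *and* (DC.L) *or* (DC.E). *For every* $\mathbf b\ne0$,

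$$\kappa\,\sin(\mathbf b,\beta)\le\Delta(\mathbf b)\le C\sin(\mathbf b,\beta), \tag{2.2}$$

*where* $\kappa=c\,\delta/\log^2(1/\delta)$ *under* (DC.L) *and* $\kappa=c\,\delta^4$ *under* (DC.E).

The proof is in Appendix B. The lower bound uses an integration by parts, as in average derivative estimation [Härdle and Stoker (1989)]. The derivative falls on a test function, so that none is required of the link. The test function involves the reciprocal of a bivariate design density. That density need not be estimated, because its shape allows the test function to be written as a mixture of windows.

COROLLARY 2.2. *Under the assumptions of Theorem* 2.1, *the nonzero multiples of* $\beta$ *are the only zeros of* $\Delta$. *In particular, the direction of* $\beta$ *is identified.*

REMARK 2.1. Elliptical symmetry alone does not give identification for all links. If $\mathbf x$ is uniform on the unit circle, then $y=x_1^2+\varepsilon=1-x_2^2+\varepsilon$ satisfies (1.1) for two orthogonal directions.

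**3. The estimate.** Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be a random sample, $n\ge2$. Given $\mathbf b$, sort the cases by $\mathbf x_i'\mathbf b$, breaking ties by their labels. Write $(y_{(i)},\mathbf x_{(i)})$ for the sorted cases and $A_{(i)}=1\{y_{(i)}\le a\}$. Treating each adjacent pair as a slice, we estimate (2.1) by

$$\hat\gamma(\mathbf b,a,W)=\frac1{2n}\sum_{i=1}^{n-1}\big(A_{(i+1)}-A_{(i)}\big)\big(1_W(\mathbf x_{(i+1)})-1_W(\mathbf x_{(i)})\big), \tag{3.1}$$

and put $\hat\Delta(\mathbf b)=\sup_{a,W}|\hat\gamma(\mathbf b,a,W)|$.

LEMMA 3.1. (i) *Replacing one observation changes* $\hat\Delta(\mathbf b)$ *by at most* $3/n$, *for every* $\mathbf b$.

(ii) *Under* (DC.L) *or* (DC.E), *for each fixed* $\mathbf b\neq0$,
$$E|\hat\Delta(\mathbf b)-\Delta(\mathbf b)|\le C\sqrt{d/n}.$$

The proof is in Appendix C. The lemma concerns one $\mathbf b$ at a time, and a union bound over all orderings would cost a factor $\sqrt{\log n}$. We therefore average over $\mathbf b$ instead of minimizing $\hat\Delta$.

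Let $\operatorname{sh}(\mathbf b)$ be the length of the shortest interval containing at least half of the $\mathbf x_i'\mathbf b$. A robust sample version of the sine is

$$\hat\rho(\mathbf b,\mathbf v)=\inf_{u\in R}\operatorname{sh}(\mathbf b-u\mathbf v)/\operatorname{sh}(\mathbf b).$$

Define a probability measure on $R^d$ by

$$\Pi(d\mathbf b)\ \propto\ \exp\{-\sqrt{nd}\,\hat\Delta(\mathbf b)\}\,1\{\operatorname{sh}(\mathbf b)\le1\}\,d\mathbf b. \tag{3.2}$$

The estimate $\hat\beta$ is any $\mathbf b$ at which $\int\hat\rho(\mathbf b,\mathbf v)\,\Pi(d\mathbf v)$ is at most twice its infimum. If $\operatorname{sh}(\mathbf b)=0$ for some $\mathbf b\ne0$, we choose $\hat\beta$ arbitrarily. The construction is affine equivariant. It uses no bandwidth and no knowledge of $\delta$, $K$ or the amount of corruption.

REMARK 3.1. The ingredients have precedents. Hsing and Carroll (1992) studied slices of two cases, and Yatchew (1997) and Chatterjee (2021) used differences between neighbors. Ma and Zhu (2012) based estimating equations on products of two residuals, and Stute and Zhu (2005) checked single-index models with cumulated residuals. Exponential weighting of a criterion follows Chernozhukov and Hong (2003) and Catoni (2007).

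REMARK 3.2. For normal designs, Damian et al. (2024) exhibit links for which statistical query and low-degree polynomial methods need a sample of order $d^{k/2}$, with $k$ arbitrarily large. This is evidence that no polynomial time estimate satisfies (1.3) for all links.

**4. Sampling theory.** We say that the sample is *$\eta$-corrupted* if at most $\eta n$ observations have been replaced by arbitrary values, which may depend on the whole sample. The usual setting is $\eta=0$. For $0<\alpha<1$, let

$$r=\sqrt{\frac dn}+\eta+\frac{\log(1/\alpha)}{\sqrt{nd}},\qquad
\Phi(\delta)=\begin{cases}\delta^{-1}\log^3(1/\delta)&\text{under (DC.L)},\\ \delta^{-4}\log(1/\delta)&\text{under (DC.E)}.\end{cases}$$

4.1. *Error bound.*

THEOREM 4.1. *Assume* (1.1), $\delta>0$, *and* (DC.L) *or* (DC.E). *For an* $\eta$*-corrupted sample and every* $0<\alpha<1$,

$$P\big\{\sin(\hat\beta,\beta)\le C\,\Phi(\delta)\,r\big\}\ge1-\alpha. \tag{4.1}$$

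The proof is in Appendix C. Taking $\alpha=e^{-d}$ gives (1.3). For a fixed model and $\eta=0$, the error is $O_p(n^{-1/2})$. Thus Duan and Li's condition on the slice means is replaced by $\delta>0$, which their condition implies and which is necessary. If $\delta$ is bounded away from zero, and $K$ is bounded under (DC.E), consistency on uncorrupted samples requires only $d/n\to0$.

4.2. *Inference.* Let $\hat\delta$ be (1.2) computed from the empirical distribution, and let $\delta_-=\hat\delta-C_1r$. If $r\le c_0$ and $\delta_->0$, define the cone

$$\mathcal C=\{\mathbf b\neq 0:\hat\rho(\mathbf b,\hat\beta)\le C_2\,\Phi(\delta_-)\,r\}.$$

Otherwise let $\mathcal C$ contain all directions. Here $\eta$, and $K$ under (DC.E), are taken to be known upper bounds.

THEOREM 4.2. *Assume* (1.1) *and* (DC.L) *or* (DC.E), *and let the sample be* $\eta$*-corrupted. There are constants* $c_0,C_1,C_2$ *such that, with probability at least* $1-\alpha$, *the cone* $\mathcal C$ *contains* $\beta$ *and, if* $\delta>0$, *every* $\mathbf b\in\mathcal C$ *satisfies* $\sin(\mathbf b,\beta)\le C\Phi(\delta)r$.

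The coverage holds for every sample size and for arbitrarily weak links, and the width adapts to the unknown $\delta$. We have not computed numerical values for the constants. The proof is in Appendix C.

4.3. *Optimality.*

THEOREM 4.3. *Let* $d\ge2$, $n\ge1$, $0\le\eta\le1$ *and* $0<\delta_0\le1/32$, *and let* $\mathbf x$ *be standard normal. For any estimate* $\tilde\beta$, *there are a direction* $\beta$, *a link with* $\delta\ge\delta_0$, *and a possibly randomized* $\eta$*-corruption such that*

$$P\Big\{\sin(\tilde\beta,\beta)\ge c\min\Big(1,\ \frac{\sqrt{d/n}+\eta}{\delta_0}\Big)\Big\}\ge c,$$

*where* $c>0$ *is universal.*

PROOF. The argument is standard; see Tsybakov [(2009), Chapter 2]. Let $y$ be binary with
$$P(y=1|\mathbf x)=\tfrac12+8\delta_0\max\{-1,\min(1,\mathbf x'\beta)\},\qquad |\beta|=1.$$
The half-space $\mathbf x'\beta>0$ shows that $\delta\ge8\delta_0P(\mathbf x'\beta>1)\ge\delta_0$. For two directions $\beta_1,\beta_2$, the distributions of one observation have Kullback–Leibler divergence at most $C\delta_0^2|\beta_1-\beta_2|^2$ and total variation distance at most $8\delta_0|\beta_1-\beta_2|$.

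Choose $2^{d-1}$ unit vectors $\mathbf v_j\in R^{d-1}$ at mutual distances at least $1/2$. Put $\beta_j=(\sqrt{1-u^2},u\mathbf v_j')'$, where $u=c\min(1,\sqrt{d/n}/\delta_0)$. The mutual sines are at least a constant times $u$, and the divergences for the whole sample are at most a small multiple of $d$. Fano's inequality, or the two-point bound when $d=2$, gives the term $\sqrt{d/n}$.

Next take $|\beta_1-\beta_2|=\min\{1,\eta/(32\delta_0)\}$. The two samples can be coupled to differ in at most $\eta n/4$ cases on average, hence in at most $\eta n$ cases with probability at least $3/4$. On that event the first sample can be corrupted into the second. Under one of the two models, the error is therefore at least $\frac12\sin(\beta_1,\beta_2)$ with probability at least $3/8$. The larger of the two lower bounds gives the result. □

The normal design satisfies both design conditions, so the dependence on $n$, $d$ and $\eta$ in Theorem 4.1 is optimal under either one. Under (DC.L) the dependence on $\delta$ is optimal up to the factor $\log^3(1/\delta)$. We do not claim that the power $\delta^{-4}$ under (DC.E) is optimal.

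## APPENDIX A

**Properties of the design.** By equivariance we assume from now on that $E\mathbf x=0$, $\Sigma=I$ and $|\beta|=1$. We use three standard facts.

(F1) Marginals of log-concave functions are log-concave [Prékopa (1973)].

(F2) A log-concave density in dimension at most three, with mean zero and identity covariance, is at most $Ce^{-c|\mathbf x|}$ everywhere and at least $c$ on the ball $|\mathbf x|\le c$. The constants are universal [Lovász and Vempala (2007), Section 5; Brazitikos et al. (2014)].

(F3) For independent, not necessarily identically distributed $Z_1,\dots,Z_n$, and a class of sets of Vapnik–Chervonenkis (VC) dimension $V\geq1$,
$$E\sup_B\Big|\sum_i\{1_B(Z_i)-P(Z_i\in B)\}\Big|\le C\sqrt{nV}.$$
This follows from symmetrization and the entropy bound for VC classes [van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6].

Every class to which we apply (F3) is defined by a bounded number of polynomial inequalities of bounded degree in $O(d)$ real parameters. Such a class has $V\le Cd$ [Goldberg and Jerrum (1995)]. Suprema can be restricted to rational parameters where measurability requires it.

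Under either design condition we can write

$$\mathbf x=R\,\mathbf x_0,\qquad R>0\ \text{independent of}\ \mathbf x_0,\qquad ER^2=1, \tag{A.1}$$

where $\mathbf x_0$ is standardized and its projections of dimension at most three are log-concave. Under (DC.L), take $R=1$. Under (DC.E) with $d\ge5$, take $\mathbf x_0$ uniform on the sphere of radius $\sqrt d$; its three-dimensional marginal density is proportional to $(1-|\mathbf u|^2/d)^{(d-5)/2}$ on a ball. In the unimodal case, take $\mathbf x_0$ uniform on a ball. It follows that all bivariate marginal densities under (DC.E) are radially nonincreasing.

Fix a unit vector $\mathbf b$. Let $f_{\mathbf b}$ be the density of $\mathbf x'\mathbf b$. It is unimodal, with supremum $\bar f\le C$. Let $W$ be a window for $\mathbf b$, a half-space, or $R^d$. Write $f_{\mathbf b,W}$ for the density of the measure $B\mapsto P(\mathbf x'\mathbf b\in B,\mathbf x\in W)$. On the open interval where $f_{\mathbf b}>0$, put

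$$\zeta(s)=f_{\mathbf b,W}(s)/f_{\mathbf b}(s)=P(\mathbf x\in W\,|\,\mathbf x'\mathbf b=s).$$

LEMMA A.1. (i) *The variation of* $f_{\mathbf b,W}$ *on any interval* $J$ *is at most* $2\sup_Jf_{\mathbf b}$.

(ii) *For* $0<\lambda\le\bar f$, *the variation of* $\zeta$ *on* $\{f_{\mathbf b}\ge\lambda\}$ *is at most* $C\{1+\log(\bar f/\lambda)\}$.

(iii) $\int\sqrt{f_{\mathbf b}}\,|d\zeta|\le C$, *where* $|d\zeta|$ *is the variation measure of the right-continuous version of* $\zeta$.

PROOF. Given $R$, the conditional version of $f_{\mathbf b,W}$ is log-concave by (F1). Its variation on $J$ is thus at most twice the supremum on $J$ of the conditional density of $\mathbf x'\mathbf b$. This proves (i) under (DC.L). Under (DC.E) all these conditional densities decrease in $|s|$, so the average of their suprema is $\sup_Jf_{\mathbf b}$.

Each set $\{2^{-j-1}\bar f<f_{\mathbf b}\le2^{-j}\bar f\}$, $j\ge0$, consists of at most two intervals. On either one, (i) bounds the variations of $f_{\mathbf b,W}$ and $f_{\mathbf b}$ by $2^{1-j}\bar f$. Since $0\le\zeta\le1$, the variation of $\zeta$ there is at most 8, and each endpoint adds at most 1. Summing over $j$ gives (ii) and (iii). □

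## APPENDIX B

**Proof of Theorem 2.1.** Let $|\mathbf b|=1$, and choose its sign so that the angle $\theta$ between $\mathbf b$ and $\beta$ lies in $[0,\pi/2]$. We may assume $\theta>0$. For a fixed $a$, write

$$m(t)=P(y\le a\,|\,\mathbf x'\beta=t),\qquad m_{\mathbf b}(s)=P(y\le a\,|\,\mathbf x'\mathbf b=s).$$

By (1.1),

$$\gamma(\mathbf b,a,W)=E\big[m(\mathbf x'\beta)\{1_W(\mathbf x)-\zeta(\mathbf x'\mathbf b)\}\big]=E\big[\{m(\mathbf x'\beta)-m_{\mathbf b}(\mathbf x'\mathbf b)\}1_W(\mathbf x)\big]. \tag{B.1}$$

B.1. *The upper bound.* Since $\Delta\le1/4$, we need only consider $\theta\le\pi/4$. Write $\beta=\mathbf b\cos\theta+\mathbf e\sin\theta$, with $\mathbf e$ a unit vector orthogonal to $\mathbf b$. Put $k=\tan\theta$ and $m_1(s)=m(s\cos\theta)$.

Let $f(s,z)$ be the density of $(\mathbf x'\mathbf b,\mathbf x'\mathbf e)$, and let $f_W(s,z)$ be the corresponding density on the event $\mathbf x\in W$. The function $G=f_W-\zeta(s)f$ satisfies $\int G(s,z)\,dz=0$. Hence (B.1) gives

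$$|\gamma|=\Big|\iint\{m_1(s+kz)-m_1(s)\}G(s,z)\,ds\,dz\Big|\le\iint|G(s-kz,z)-G(s,z)|\,ds\,dz. \tag{B.2}$$

Condition on $R$ in the densities $f$ and $f_W$, keeping $\zeta$ fixed. Only three projections of $\mathbf x$ are involved. By (F1) and (F2), both conditional densities are log-concave and at most $CR^{-2}e^{-c|z|/R}$.

A unimodal function $h\ge0$ satisfies $\int|h(s-u)-h(s)|\,ds\le2|u|\sup h$. Also, for $s_1<s_2$,

$$|\zeta(s_2)h(s_2)-\zeta(s_1)h(s_1)|\le|h(s_2)-h(s_1)|+\int_{(s_1,s_2]}h\,|d\zeta|,$$

because $h\ge\min\{h(s_1),h(s_2)\}$ between the two points. We apply these inequalities to the sections of the conditional densities at fixed $z$, with $u=kz$. These sections vanish outside the support of $f_{\mathbf b}$. Averaging over $R$ then bounds (B.2) by

$$Ck\,E\int|z|R^{-2}e^{-c|z|/R}\,dz+k\int\Big\{\int|z|f(s,z)\,dz\Big\}|d\zeta(s)|.$$

The first term is at most $Ck$. Since $\int z^2f(s,z)\,dz\le C\,ER\le C$, Cauchy's inequality bounds the expression in braces by $C\sqrt{f_{\mathbf b}(s)}$. By Lemma A.1(iii), the second term is also at most $Ck$. Thus $\Delta(\mathbf b)\le C\sin\theta$.

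B.2. *A local inequality.* Now use orthonormal coordinates $(t,z)$ in the plane of $\beta$ and $\mathbf b$, with $t=\mathbf x'\beta$ and $\mathbf x'\mathbf b=t\cos\theta+z\sin\theta$. Let $f(t,z)$ be their density and $\varphi$ the density of $t$. Consider a parallelogram

$$D=\{(t,z):|t-t_0|\le\ell,\ |z-z_0-\nu(t-t_0)|\le w\}. \tag{B.3}$$

Let $3D$ denote its dilation by the factor three about its center.

LEMMA B.1. *Suppose that* $f\ge\lambda>0$ *on* $3D$ *under* (DC.L), *or on* $D$ *under* (DC.E). *Let* $q$ *vanish outside* $[t_0-\ell,t_0+\ell]$, *have integral zero, and have variation at most* $V$ *on the real line. Then*

$$\sin\theta\,\Big|\int mq\,dt\Big|\le C\,\Delta(\mathbf b)\,\frac V{\lambda w}\Big\{1+\frac{(1+|\nu|)\ell}w\Big\}.$$

PROOF. Put $M(t,z)=m(t)-m_{\mathbf b}(t\cos\theta+z\sin\theta)$. By (B.1), the integral of $Mf$ over the intersection of any parallelogram and any ellipse is at most $\Delta(\mathbf b)$ in absolute value. We first remove the factor $f$, by showing that

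$$\Big|\iint_{D_1}M\Big|\le5\Delta(\mathbf b)/\lambda \tag{B.4}$$

for every parallelogram $D_1\subset D$ with sides parallel to those of $D$.

Under (DC.E), we have $1/f=\int_0^{1/\lambda}(1-1\{f\ge1/u\})\,du$ on $D$. The sets $\{f\ge1/u\}$ are discs, up to null sets. This gives (B.4) with the constant 2.

Under (DC.L), the function $G=1/f$ is convex, and $0<G\le1/\lambda$ on $3D_1\subset3D$. Choose affine coordinates in which $D_1=[0,1]^2$. Let $N(u,v)$ be the integral of $Mf$, in the original area measure, over the part of $D_1$ with coordinates in $[0,u]\times[0,v]$. Then $|N|\le\Delta(\mathbf b)$. If $G$ is smooth, integration by parts gives

$$\iint_{D_1}M=(NG)(1,1)-\int_0^1(NG_u)(u,1)\,du-\int_0^1(NG_v)(1,v)\,dv+\int_0^1\!\!\int_0^1NG_{uv}\,du\,dv.$$

Convexity on $[-1,2]^2$ implies $|G_u|,|G_v|\le1/\lambda$ on $[0,1]^2$. It also implies $|G_{uv}|\le(G_{uu}+G_{vv})/2$, whose integral is at most $2/\lambda$. This proves (B.4) for smooth $G$, and mollification gives the general case.

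A function of variation $V_1$ that vanishes outside an interval is a signed mixture of indicators of subintervals, with total weight at most $V_1$. Write $\bar z=z-z_0-\nu(t-t_0)$. It follows from (B.4) that

$$\Big|\iint M\,h_1(t)h_2(\bar z)\,dt\,dz\Big|\le5\Delta(\mathbf b)V_1V_2/\lambda \tag{B.5}$$

whenever $h_1$ and $h_2$ are supported on $[t_0-\ell,t_0+\ell]$ and $[-w,w]$ and have variations $V_1$ and $V_2$.

Let $Q(t)=\int_{-\infty}^tq$. It is supported on the same interval as $q$ and has variation at most $\ell V$. Let $h$ be the triangular probability density on $[-w,w]$. The variations of $h$ and $h'$ are $2/w$ and $4/w^2$. The derivative of $Q(t)h(\bar z)$ in the direction $(\sin\theta,-\cos\theta)$ is

$$\psi=\sin\theta\,q(t)h(\bar z)-(\nu\sin\theta+\cos\theta)\,Q(t)h'(\bar z).$$

This direction is orthogonal to $\mathbf b$, so $\psi$ integrates to zero against any bounded function of $\mathbf x'\mathbf b$. Integrating first over $z$, we get

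$$\iint M\psi=\iint m(t)\psi=\sin\theta\int mq\,dt.$$

Now apply (B.5) to the two terms of $\psi$. □

B.3. *The lower bound under* (DC.L). Let $F$ be the distribution function of $t$.

LEMMA B.2. *Assume* (DC.L). *Let* $p=\min\{F(t_0),1-F(t_0)\}>0$, *and let* $I$ *be the interval on which* $|F-F(t_0)|\le p/36$. *If* $q$ *vanishes outside* $I$, *has integral zero and has variation at most* $C\sup_I\varphi$, *then*

$$\sin\theta\,\Big|\int mq\,dt\Big|\le C\Delta(\mathbf b)(1+|t_0|).$$

PROOF. Put $\varphi_0=\varphi(t_0)$ and $\ell=p/(18\varphi_0)$. The function $\varphi\circ F^{-1}$ is nonnegative and concave on $(0,1)$, since its derivative is $(\log\varphi)'\circ F^{-1}$. Hence $\varphi_0/2\le\varphi\le3\varphi_0/2$ wherever $|F-F(t_0)|\le p/2$. These bounds therefore hold on $|t-t_0|\le6\ell$, and $I\subset[t_0-\ell,t_0+\ell]$. Concavity and (F2) also give $\varphi_0\ge cp$, so that $\ell\le C$.

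Let $t_\pm=t_0\pm6\ell$. Let $z_\pm$ and $s_\pm$ be the mean and standard deviation of $z$ given $t=t_\pm$, and put $s=\max(s_+,s_-)$. By (F2),

$$f(t_\pm,z)\ge c\varphi_0/s\qquad\text{for }|z-z_\pm|\le cs_\pm.$$

By log-concavity, the same lower bound holds on the convex hull of these two segments. Take $D$ as in (B.3), with its center line passing through the points $(t_\pm,z_\pm)$ and with $w=cs/12$. The hull contains $3D$. Thus $f\ge\lambda$ on $3D$, where $\lambda$ is a constant multiple of $\varphi_0/w$.

It remains to control the shape of $D$. By (F2), $f\ge c$ on a disc of constant radius $r_0\le1$ about the origin. Let $u=\min\{1,\ell/(1+|t_0|)\}$, and consider the disc with center $(1-u)(t_0,z_0)$ and radius $ur_0$. It lies in the strip $|t-t_0|\le\ell$. On this disc $f\ge\min(\lambda,c)\ge c'\lambda$, by log-concavity and because $\lambda\le\sup f\le C$.

The convex hull of this disc and $D$ lies in the same strip, which has probability at most $3\ell\varphi_0$. Since $f\ge c'\lambda$ on the hull, its area is at most $C\ell w$. On the other hand, it contains a disc of radius $ur_0$ and a segment of length $2\ell\sqrt{1+\nu^2}$. Its area is at least the product of these two numbers. Therefore $u(1+|\nu|)\le Cw$. As $\ell\le C$, we obtain

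$$(1+|\nu|)\ell/w\le C(1+|t_0|).$$

The result follows from Lemma B.1 with $V=C\varphi_0$. □

Put $L=\log(1/\delta)$. Cut the real line at the quantiles of $t$ of orders $\frac12(39/40)^j$ and $1-\frac12(39/40)^j$, $j\ge0$. Keep the blocks which meet the range between the quantiles of orders $\delta/16$ and $1-\delta/16$. There are at most $CL$ such blocks, and they miss probability at most $\delta/8$. By (F2), their endpoints satisfy $|t_0|\le CL$.

Any two adjacent blocks $B,B'$ have comparable probabilities. Their union lies in the interval $I$ of Lemma B.2, with $t_0$ their common endpoint. Let $m_B=E\{m(t)|t\in B\}$ and $\Lambda=CL\Delta(\mathbf b)/\sin\theta$. Applying Lemma B.2 to $q=\varphi\{1_B-1_{B'}P(B)/P(B')\}$ gives

$$P(B)\,|m_B-m_{B'}|\le\Lambda.$$

Let $m_0$ be the value of $m_B$ on a block adjacent to the median. Block probabilities decrease geometrically away from the median, so summing along the chain of blocks gives

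$$P(B)\,|m_B-m_0|\le C\Lambda. \tag{B.6}$$

Now let $H$ be a half-space or $R^d$, and take

$$q=\{f_{\beta,H}-\varphi\,P(\mathbf x\in H|t\in B)\}1_B. \tag{B.7}$$

This function has integral zero, and its variation is at most $C\sup_B\varphi$ by Lemma A.1(i). Lemma B.2 gives $|E\{(m(t)-m_B)1_H(\mathbf x)1_B(t)\}|\le\Lambda$. Combining this with (B.6) and summing over the blocks, we obtain

$$\big|E\{(m(t)-m_0)1_H(\mathbf x)\}\big|\le CL\Lambda+\delta/8. \tag{B.8}$$

Finally,
$$\operatorname{Cov}\{1(y\le a),1_H(\mathbf x)\}=E\{(m-m_0)1_H\}-P(\mathbf x\in H)\,E(m-m_0).$$
Apply (B.8) to both terms and take the supremum over $a$ and $H$. The result is
$$\delta\le CL^2\Delta(\mathbf b)/\sin\theta+\delta/4,$$
which is the required bound.

B.4. *The lower bound under* (DC.E). Here one block suffices. Let $\rho=(t^2+z^2)^{1/2}$ and $p=\delta/16$, and write $f=f(\rho)$. Choose $\rho_1<\rho_2$ with $P(\rho>\rho_1)=2p$ and $P(\rho>\rho_2)=p$.

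Since $E\rho^2=2$, the annulus $\rho_2<\rho\le2/\sqrt p$ has probability at least $p/2$. By monotonicity, $f\ge\lambda=p^2/(8\pi)$ on the disc of radius $\rho_2$. Next, $f(\rho_1)\le1/(\pi\rho_1^2)$ implies $p\le(\rho_2^2-\rho_1^2)/\rho_1^2$. That disc therefore contains the rectangle $|t|\le\rho_1$, $|z|\le\sqrt p\,\rho_1$. Also $1/2\le P(|t|\le\rho_1)\le2K\rho_1$.

Apply Lemma B.1 to this rectangle and to (B.7), with $B=[-\rho_1,\rho_1]$ and $V\le CK$. Since $P(t\notin B)\le\delta/8$,

$$\big|E\{(m(t)-m_B)1_H(\mathbf x)\}\big|\le C\Delta(\mathbf b)/(p^3\sin\theta)+\delta/8.$$

Arguing as after (B.8), we get $\Delta(\mathbf b)\ge c\,\delta^4\sin\theta$. This completes the proof of Theorem 2.1. □

## APPENDIX C

**Proofs of the sampling results.**

PROOF OF LEMMA 3.1. Each term of (3.1) is at most $1/(2n)$ in absolute value. Deleting a case from the sorted list removes at most two terms and creates at most one. Inserting a case does the reverse. This proves (i).

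For (ii), let $|\mathbf b|=1$ and $s_i=\mathbf x_i'\mathbf b$, and let $E_s$ denote expectation given $s_1,\dots,s_n$. Conditionally, the ordering is fixed and the cases are independent. The terms of (3.1) with odd $i$ involve disjoint pairs of cases, as do those with even $i$. Each term is $1/(2n)$ times a signed sum of four indicators from classes of VC dimension at most $Cd$. By (F3),

$$E\sup_{a,W}|\hat\gamma-E_s\hat\gamma|\le C\sqrt{d/n}.$$

Put $v(s)=\operatorname{Cov}\{1(y\le a),1_W(\mathbf x)\,|\,\mathbf x'\mathbf b=s\}$. Direct calculation gives

$$E_s\hat\gamma=\frac1n\sum_{i=1}^nv(s_i)-\frac{v(s_{(1)})+v(s_{(n)})}{2n}+\frac1{2n}\sum_{i=1}^{n-1}\{m_{\mathbf b}(s_{(i+1)})-m_{\mathbf b}(s_{(i)})\}\{\zeta(s_{(i+1)})-\zeta(s_{(i)})\}.$$

We use only $0\le m_{\mathbf b}\le1$. By Lemma A.1(ii), the last two terms together are at most

$$Cn^{-1}\big[1+\log\{\bar f/\min_if_{\mathbf b}(s_i)\}\big]$$

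in absolute value, uniformly in $a$ and $W$. Chebyshev's inequality gives
$$P\{f_{\mathbf b}(s_1)\le\lambda\}\le\inf_{u>0}(2\lambda u+u^{-2})\le3\lambda^{2/3}.$$
The preceding bound therefore has expectation at most $C(\log n)/n\le C/\sqrt n$.

For the first term, draw $\tilde y_i$ from the distribution of $y$ given $\mathbf x'\mathbf b=s_i$, conditionally independently of everything else. Then

$$\frac1n\sum_iv(s_i)=E_s\,\frac1n\sum_i\{1(y_i\le a)-1(\tilde y_i\le a)\}1_W(\mathbf x_i).$$

The summands on the right are independent and identically distributed with mean $\gamma$. Jensen's inequality and (F3) give $E\sup_{a,W}|n^{-1}\sum_i v(s_i)-\gamma|\le C\sqrt{d/n}$. The three bounds together prove (ii). □

PROOF OF THEOREM 4.1. We use the bounded differences inequality of McDiarmid (1989). If changing one observation changes $Z$ by at most $u/n$, then

$$E\exp\{\tau(Z-EZ)\}\le\exp\{\tau^2u^2/(8n)\}\qquad\text{for all real }\tau. \tag{C.1}$$

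Since $\Phi(\delta)\ge1$, the theorem is trivial unless $r\le c_0$, where $c_0$ is a small constant. In that case $d\le c_0^2n$, $\eta\le c_0$ and $\log(1/\alpha)\le c_0^2n$.

We first treat the scale. By (F3) and (C.1), with probability at least $1-\alpha/3$, the empirical probabilities of all slabs in the corrupted sample are within $1/16$ of the true ones. Unit projections have variance one and density at most $C$. On this event, therefore,

$$c|\mathbf b|\le\operatorname{sh}(\mathbf b)\le C|\mathbf b|,\qquad c\sin(\mathbf b,\mathbf v)\le\hat\rho(\mathbf b,\mathbf v)\le C\sin(\mathbf b,\mathbf v) \tag{C.2}$$

for all nonzero $\mathbf b,\mathbf v$.

Put $\tau=\sqrt{nd}$, $r_0=\sqrt{d/n}$ and $S(\mathbf b)=\sin(\mathbf b,\beta)$. Let $\sigma$ be the uniform distribution on the unit sphere. Under $\sigma$, $S^2$ has the beta distribution with parameters $(d-1)/2$ and $1/2$. Hence

$$c\,d^{-1/2}u^{d-1}\le\sigma(S\le u)\le u^{d-1},\qquad0\le u\le1. \tag{C.3}$$

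Let $\hat\Delta_0$ be the criterion for the uncorrupted sample, and put

$$Z=\int e^{-\tau\hat\Delta_0}\,d\sigma,\qquad N=\int e^{-\tau\hat\Delta_0+\tau\kappa S/2}\,d\sigma.$$

We may assume $\kappa\le1$. By Lemma 3.1 and (C.1), $Ee^{-\tau\hat\Delta_0(\mathbf b)}\le e^{Cd-\tau\Delta(\mathbf b)}$ for each $\mathbf b$. The lower bound in (2.2) and the upper bound in (C.3) give

$$EN\le e^{Cd}\int e^{-\tau\kappa S/2}\,d\sigma\le e^{Cd}(d-1)!\,\Big(\frac2{\tau\kappa}\Big)^{d-1}\le e^{Cd}\Big(\frac{2r_0}\kappa\Big)^{d-1}.$$

Next, let $U$ be the average of $\hat\Delta_0$ over the set $\{S\le r_0\}$ under $\sigma$. The upper bound in (2.2) and Lemma 3.1 show that $EU\le Cr_0$, and that one observation changes $U$ by at most $3/n$. Jensen's inequality gives $Z\ge\sigma(S\le r_0)e^{-\tau U}$. By (C.1) and (C.3),

$$E(1/Z)\le e^{Cd}r_0^{-(d-1)}.$$

Apply Markov's inequality to $N$ and to $1/Z$. With probability at least $1-2\alpha/3$,

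$$N/Z\le e^{Cd}\kappa^{-d}(3/\alpha)^2. \tag{C.4}$$

The powers of $r_0$ have cancelled, which is why no factor $\log n$ appears.

Under $\Pi$, the direction of $\mathbf b$ has density proportional to $e^{-\tau\hat\Delta}\operatorname{sh}^{-d}$ with respect to $\sigma$. Lemma 3.1(i) gives $|\hat\Delta-\hat\Delta_0|\le3\eta$ everywhere. Thus, when (C.2) and (C.4) hold,

$$\exp\Big(\frac{\tau\kappa}2\int S\,d\Pi\Big)\le\int e^{\tau\kappa S/2}\,d\Pi\le C^de^{6\tau\eta}\,\frac NZ\le e^{Cd+6\tau\eta}\kappa^{-d}(3/\alpha)^2.$$

Taking logarithms,

$$\int S\,d\Pi\le\frac C\kappa\Big\{r_0\log\frac e\kappa+\eta+\frac{\log(3/\alpha)}{\sqrt{nd}}\Big\}\le C\Phi(\delta)r.$$

The sine is a metric on lines through the origin. By (C.2) and the definition of $\hat\beta$,

$$\sin(\hat\beta,\beta)\le\int\{\sin(\hat\beta,\mathbf v)+S(\mathbf v)\}\,\Pi(d\mathbf v)\le C\int\hat\rho(\beta,\mathbf v)\,\Pi(d\mathbf v)+\int S\,d\Pi\le C\int S\,d\Pi.$$

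This proves (4.1). □

PROOF OF THEOREM 4.2. The assertion is trivial if $r>c_0$, so suppose that $r\le c_0$. Note that $\sqrt{\log(1/\alpha)/n}\le r$. Apply (F3) and (C.1) to the three probabilities in (1.2). For a suitable $C_1$, we get $|\hat\delta-\delta|\le C_1r$ with probability at least $1-\alpha/2$. If $\delta=0$, then $\delta_-\le0$ on this event, and $\mathcal C$ contains all directions.

If $\delta>0$, intersect this event with the one constructed in the proof of Theorem 4.1 at level $\alpha/2$. On the intersection, (C.2) holds and $\sin(\hat\beta,\beta)\le C\Phi(\delta)r$. Since $\delta_-\le\delta$ and $\Phi$ is decreasing, $\beta\in\mathcal C$ when $C_2$ is large enough.

If $\delta\ge4C_1r$, then $\delta_-\ge\delta/2$ and $\Phi(\delta_-)\le C\Phi(\delta)$. The bound on the width then follows from (C.2) and the triangle inequality. If $\delta<4C_1r$, the bound holds because $\Phi(\delta)r\ge1/(4C_1)$. □
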